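# Instrument Selection Can Restore InSIDE: Minimax Optimality of MR-Egger under Correlated Pleiotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A heritable confounder violates the InSIDE assumption and is therefore thought to invalidate MR-Egger. However, Egger regression is applied only after SNPs have been selected for strength and given all-positive coding. In this article, we ask what these two steps do to correlated pleiotropy. We show that they can turn it into directional pleiotropy that satisfies InSIDE. If confounder effects have full support and their distribution among selected SNPs converges as the threshold grows, the only other possible limit is balanced pleiotropy. The directional limit arises when the direct SNP–exposure effects have an exponential tail and the confounder effects have a lighter one. The uncorrected MR-Egger slope then has valid textbook confidence intervals, even with no valid instrument, winner's curse and unknown sample overlap. With $p$ SNPs and tail exponents $\theta$ and $\theta+\zeta$, it attains the rate $p^{-\zeta/(\theta+2\zeta)}$, and we prove that no estimator does better. The inverse-variance weighted estimator and its rerandomized version converge only logarithmically. For normal confounder effects, we also derive the exact bias at every threshold, whatever the shape of the direct-effect distribution.

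## 1 Introduction

Two-sample Mendelian randomization (MR) estimates a causal effect from the associations of single nucleotide polymorphisms (SNPs) with an exposure and an outcome. The inverse-variance weighted (IVW) estimator fits a line through the origin to these associations. The rerandomized IVW (RIVW) estimator also removes the biases due to measurement error and winner's curse (Ma et al., 2023). MR-Egger adds an intercept, which absorbs directional pleiotropy under the InSIDE (Instrument Strength Independent of Direct Effect) assumption (Bowden et al., 2015).

This assumption has proved hard to justify. It depends on the allele coding, and the customary all-positive coding can destroy it (Lin et al., 2022). In a model whose path coefficients are independent after orientation, Hartwig et al. (2026) showed that genetic effects on a confounder generally violate it. Mo and Zhao (2026) showed that instrument selection generally destroys the independence of latent genetic effects. Methods for correlated pleiotropy therefore use other restrictions, such as a plurality of valid instruments (Xue et al., 2021), a parametric mixture (Morrison et al., 2020), or two independent genetic sources (Mo and Zhao, 2026).

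Ma et al. (2026) recently proposed a modified Egger intercept (MEI) test. They split its mean into a directional term and a correlated term, and recommend all-positive coding for polygenic exposures because it enlarges the second. Both terms, however, are moments of the *selected and oriented* SNPs. This raises a question that appears not to have been asked: is pleiotropy caused by a confounder still correlated once the SNPs have been selected and oriented?

In this article, we first characterize the possible limits of post-selection pleiotropy. We then show that, under exponential tails, classical MR-Egger is valid and minimax rate optimal, with unrestricted dependence between confounder effects and pleiotropic effects. Finally, we determine its bias for other tails.

The tools come largely from extreme value theory. The tilting calculation is that of Breiman (1965), on a logarithmic scale. For normal noise, it is known that an exponential prior tail produces an asymptotically constant selection bias (Pericchi and Smith, 1992). Our rate has the form found by Hall and Welsh (1984) for a tail index, although the lower bound needs a different construction to respect the convolution structure. Extremes have also been used for causal inference under power-law tails (Gnecco et al., 2021; Bodik and Thams, 2026), where confounding quickly becomes negligible relative to the exposure. In our setting it decays only logarithmically in that sense, and the intercept is what removes it.

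## 2 Notation and assumptions

Consider $p$ independent SNPs with standardized genotypes and common standard errors. We measure all effects in units of the SNP–exposure standard error and usually omit the SNP index. The model is

$$
\gamma=D+b,\qquad \Gamma=\beta\gamma+\alpha,\qquad \hat\gamma=\gamma+\varepsilon_X,\qquad \hat\Gamma=\Gamma+\varepsilon_Y .
$$

Here $\beta$ is the causal effect, $D$ is the direct effect of the SNP on the exposure, $b$ is its effect on the exposure through confounders, and $\alpha$ is its total pleiotropic effect. The causal diagram of Ma et al. (2026) corresponds to $D=\gamma^*$, $b=\delta_X\varphi$ and $\alpha=\alpha^*+\delta_Y\varphi$, where $\varphi$ is the SNP effect on the confounder.

**Assumption 1.** The vectors $(D,b,\alpha,\varepsilon_X,\varepsilon_Y)$ are independent and identically distributed across SNPs. The blocks $D$, $(b,\alpha)$ and $(\varepsilon_X,\varepsilon_Y)$ are mutually independent, and each has the same law as its negative.

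**Assumption 2.** The pair $(\varepsilon_X,\varepsilon_Y)$ is normal with nonsingular covariance matrix $\Sigma$, where $\operatorname{Var}(\varepsilon_X)=1$ and $\operatorname{Cov}(\varepsilon_X,\varepsilon_Y)=\omega$.

**Assumption 3.** For constants $\theta,\zeta>0$, $K\ge1$ and some $A\in[1/K,K]$, we have $|\beta|\le K$,

$$
|P(D>t)-Ae^{-\theta t}|\le Ke^{-(\theta+\zeta)t}\quad(t\ge0),\qquad
E\{(1+\alpha^4)e^{(\theta+\zeta)|b|}\}\le K .
$$

The symmetry in Assumption 1 is of the kind used by Ma et al. (2026) for polygenic traits. Because $b$ and $\alpha$ may be dependent in any way, there can be any number of confounders, and every SNP can be invalid. Assumption 2 permits sample overlap through $\omega$. Assumption 3 says that the largest effects on the exposure are mainly direct and have an exponential tail. It covers any finite mixture of a point mass at zero, centered normals and at least one centered Laplace component. Exponential effect sizes are a classical model in population genetics (Orr, 1998). We write $\mathcal P$ for the class of laws satisfying Assumptions 1–3 with given $(\theta,\zeta,K,\Sigma)$.

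A SNP is selected when $|W|>\lambda$, where $W=\hat\gamma+Z$ and $Z\sim N(0,\eta^2)$ is independent noise. Ordinary selection has $\eta=0$, and rerandomized selection has $\eta>0$. Let $p_\lambda$ be the number selected.

We orient each selected SNP so that $W>0$. This is all-positive coding when $\eta=0$, and otherwise differs from it only if $|Z|>\lambda$. By symmetry, given $p_\lambda$, the selected and oriented SNPs are a random sample from

$$
P_\lambda=P(\,\cdot\mid W>\lambda).
$$

Put $B=b+\varepsilon_X+Z$, so that $W=D+B$, and put

$$
T=W-\lambda,\qquad R=\hat\Gamma-\beta\hat\gamma=\alpha+\varepsilon_Y-\beta\varepsilon_X .
$$

The tilted law $P^*$ is defined by $dP^*/dP=e^{\theta B}/M$, where $M=Ee^{\theta B}$. We write

$$
\mu_\alpha^*=E^*\alpha=\frac{E(\alpha e^{\theta b})}{Ee^{\theta b}},\qquad
\mu^*=E^*R=\mu_\alpha^*+\theta(\omega-\beta).
$$

## 3 Review of Egger regression and the intercept tests

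With $\eta=0$, MR-Egger is the least squares regression of $\hat\Gamma$ on $\hat\gamma$ among the selected and oriented SNPs. Denote its slope by $\hat\beta_{\rm E}$, its intercept by $\hat\mu_{\rm E}$, and the usual least squares standard error of the slope by $\widehat{\rm se}$. Omitting the intercept gives $\hat\beta_{\rm IVW}$. Attenuation of the Egger slope is commonly assessed by $I^2_{GX}$, which equals one minus the reciprocal of the sample variance of the $\hat\gamma$'s (Bowden et al., 2016).

With $\eta>0$, the RIVW estimator is

$$
\hat\beta_{\rm R}=\frac{\sum\hat\gamma_{\rm RB}\hat\Gamma}{\sum(\hat\gamma_{\rm RB}^2-\hat\sigma^2_{\rm RB})},
$$

where the sums run over selected SNPs and

$$
\hat\gamma_{\rm RB}=E(\hat\gamma-Z/\eta^2\mid\hat\gamma,|W|>\lambda),\qquad
\hat\sigma^2_{\rm RB}=1+\eta^{-2}-\operatorname{Var}(Z/\eta^2\mid\hat\gamma,|W|>\lambda).
$$

The MEI test is built on $\hat\beta_{\rm R}$. In our notation, Equation (2) of Ma et al. (2026) describes its signal by

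$$
E_\lambda(\alpha)\operatorname{Var}_\lambda(\gamma)-E_\lambda(\gamma)\operatorname{Cov}_\lambda(\gamma,\alpha). \tag{1}
$$

The first term represents directional pleiotropy, which MR-Egger tolerates. The second represents correlated pleiotropy, which it does not.

## 4 Methods

### 4.1 Pleiotropy after selection

Our first result does not assume a tail shape.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, that $b$ has support $\mathbb R$, and that the law of $b$ under $P_\lambda$ converges weakly to a probability law as $\lambda\to\infty$. Then there is $\theta\ge0$ such that $Ee^{\theta b}<\infty$,*

$$
P(W>\lambda+t)/P(W>\lambda)\to e^{-\theta t}\qquad(t\in\mathbb R),
$$

*and the law of $(b,\alpha)$ under $P_\lambda$ converges in total variation to its law under $P^*$. Moreover:*

1. *If $\theta=0$, the limiting law of $\alpha$ is symmetric.*
2. *If $\theta>0$, then $(\gamma-\lambda,\alpha)$ converges in law under $P_\lambda$ to a pair of independent variables.*

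*Conversely, these conclusions hold under Assumptions 1–2 whenever $P(D>\lambda+t)/P(D>\lambda)\to e^{-\theta t}$ for all $t$ and $Ee^{\theta'|b|}<\infty$ for some $\theta'>\theta$.*

The proof is in Web Appendix A. The mechanism is lack of memory. A favorable confounder effect helps a SNP to cross the threshold, but under an exponential tail it says nothing about how far beyond the threshold the SNP lands.

The second case is InSIDE in its strong form, and the pleiotropy is generally directional. In the single-confounder diagram, with Assumption 3 and $E(\alpha^*\mid\varphi)=0$,

$$
\mu^*_\alpha=\frac{\delta_Y}{\delta_X}\,\frac{E\{b\sinh(\theta b)\}}{E\cosh(\theta b)},
$$

which is nonzero whenever the confounder is heritable and affects both traits.

Under Assumption 3, Lemma 1 in Web Appendix B shows that the first term of (1) tends to $\mu^*_\alpha(\theta^{-2}+1+\eta^2)$, whereas the second is $O(\lambda e^{-\zeta\lambda})$. Thus the confounder does produce a signal, but it does so through the directional term.

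### 4.2 Inference on the causal effect

Sampling errors are tilted in the same way as confounder effects. Consequently, the intercept also absorbs measurement error, winner's curse and sample overlap.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $\lambda\to\infty$ and $n_\lambda=pe^{-\theta\lambda}\to\infty$. Put $\Delta=n_\lambda^{-1/2}+e^{-\zeta\lambda}$.*

1. *If $\eta=0$, then $\hat\beta_{\rm E}-\beta=O_P(\Delta)$ and $\hat\mu_{\rm E}-\mu^*=O_P(\lambda\Delta)$. If also $n_\lambda e^{-2\zeta\lambda}\to0$, then*
$$
(\hat\beta_{\rm E}-\beta)/\widehat{\rm se}\xrightarrow{d}N(0,1).
$$
2. *If $\eta=0$, then $\lambda(\hat\beta_{\rm IVW}-\beta)\xrightarrow{p}\mu^*$ and $I^2_{GX}\xrightarrow{p}1-\theta^2$.*
3. *If $\eta>0$ and $\omega=0$, then $\lambda(\hat\beta_{\rm R}-\beta)\xrightarrow{p}\mu^*_\alpha$.*

The proof is in Web Appendix B. Since $\lambda\le\theta^{-1}\log p$ eventually, the errors of IVW and RIVW are at least of order $1/\log p$ when the respective limits are nonzero.

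Note also that the Egger slope is not attenuated, although $I^2_{GX}$ stays below one. For $\theta<1$, dividing the slope by $I^2_{GX}$ changes its limit from $\beta$ to $\beta/(1-\theta^2)$. Correcting for measurement error alone therefore introduces bias.

### 4.3 Choice of threshold and minimax optimality

MR-Egger discards almost all SNPs, so one might expect a genome-wide method to converge faster. Over $\mathcal P$, none does. Let

$$
r_p=p^{-\zeta/(\theta+2\zeta)} .
$$

To choose the threshold from the data, we use the method of Lepskii (1991). Let $\hat\beta_{(k)}$ be the Egger slope from the $k$ SNPs with the largest $|\hat\gamma|$. Let $\mathcal K$ consist of the powers of two in $[\log p,p/2]$. Define $\hat k$ as the largest $k\in\mathcal K$ such that

$$
|\hat\beta_{(k)}-\hat\beta_{(k')}|\le(\log\log p)/\sqrt{k'}\qquad\text{for all }k'\in\mathcal K,\ k'\le k .
$$

**Theorem 3.** *Let $\eta=0$.*

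1. *With $\lambda=(\log p)/(\theta+2\zeta)$, we have $\hat\beta_{\rm E}-\beta=O_P(r_p)$ uniformly over $\mathcal P$.*
2. *Uniformly over $\mathcal P$, we have $\hat\beta_{(\hat k)}-\beta=O_P(r_p\log\log p)$.*
3. *There are an absolute constant $K_0$ and a constant $c_1=c_1(\theta,\zeta)>0$ such that, for $K\ge K_0$,*
$$
\liminf_{p\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P}P(|\tilde\beta-\beta|\ge c_1r_p)\ge\frac13 .
$$
*The infimum is over all estimators based on all $p$ SNPs. The bound persists if $D$ has a known Laplace law and the effects $(\gamma,\Gamma)$ are observed without error.*

The proof is in Web Appendix C. The lower bound constructs rare confounder effects that exactly cancel a small causal effect among all SNPs with $|\gamma|$ below the optimal threshold.

### 4.4 Other effect-size distributions

We now drop Assumption 3 and take $\eta=0$, with $(b,\alpha)$ normal and possibly degenerate. Let $\beta_{\rm E}$, $\mu_{\rm E}$ and $\beta_{\rm IVW}$ be the probability limits of the estimators at a fixed $\lambda\ge0$. Let $f$ be the density of $\hat\gamma$, and define its score, hazard and mean excess functions by

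$$
s=-f'/f,\qquad H(\lambda)=f(\lambda)/P(\hat\gamma>\lambda),\qquad m(\lambda)=E_\lambda T .
$$

**Theorem 4.** *Suppose that Assumptions 1–2 hold, $ED^2<\infty$, $(b,\alpha)$ is normal, and $c=\operatorname{Cov}(b,\alpha)+\omega-\beta\neq0$.*

1. *At every threshold,*
$$
\beta_{\rm E}-\beta=-\frac{c\,m'(\lambda)}{\operatorname{Var}_\lambda(\hat\gamma)},\qquad
\beta_{\rm IVW}-\beta=\frac{c\{1+\lambda H(\lambda)\}}{E_\lambda\hat\gamma^2}.
$$
2. *If $D$ is a scale mixture of centered normals with nonconstant scale, then $\mu_{\rm E}$ is nonzero and has the sign of $\beta_{\rm IVW}-\beta$. If $D$ is normal, then $\mu_{\rm E}=0$.*
3. *If $s(t)>0$ for large $t$ and $ts'(t)/s(t)\to d-1$ for some $d>0$, then*
$$
\frac{\beta_{\rm E}-\beta}{\beta_{\rm IVW}-\beta}\to d-1\qquad(\lambda\to\infty).
$$

The proof, in Web Appendix D, starts from Tweedie's formula (Efron, 2011). By part 1, the Egger bias is proportional to the slope of the mean excess plot, which can be drawn from the exposure data alone. Where that plot rises, the IVW and Egger limits bracket $\beta$.

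Part 3 concerns tails like $\exp(-t^d)$. At high thresholds, MR-Egger is less biased than IVW throughout $0<d<2$, so its advantage is not confined to exactly exponential tails. The advantage disappears at $d=2$, the tail shape of the finite normal mixtures commonly used in simulation studies.

## 5 A numerical example

The phenomenon can already be present at the genome-wide threshold. The following finite-sample bound, proved in Web Appendix D, shows this without simulation. Here $\phi$ is the standard normal density.

**Proposition 1.** *Suppose that Assumptions 1–2 hold, $\eta=0$, $(b,\alpha)$ is normal, and $P(D>t)=Ae^{-\theta t}$ for all $t\ge0$. Put $\varsigma^2=1+\operatorname{Var}(b)$ and let $\lambda>\theta\varsigma^2$. The usual 95% Student interval for the Egger slope, taken to be $\mathbb R$ when $p_\lambda<3$, covers $\beta$ with probability at least*

$$
0.95-\frac{2p\,\varsigma\,\phi(\lambda/\varsigma)}{\lambda-\theta\varsigma^2}.
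$$

Take $p=10{,}000$, $\lambda=5.45$, $\beta=0$ and $\Sigma=I$. Let $D$ be zero with probability 0.6 and otherwise Laplace with rate $\theta=0.5$. Let $b\sim N(0,0.25)$ and $\alpha=2b$. Every SNP is then invalid, and the correlation between $\gamma$ and $\alpha$ before selection is 0.27.

About 307 SNPs are selected, and Proposition 1 guarantees Egger coverage of at least 93.7%. By the exponential approximation, the IVW estimator centers near 0.031 with standard error near 0.010, about three standard errors from the truth. The Egger standard error is near 0.040. At this sample size, the gain is therefore in coverage and not in mean squared error.

## 6 Discussion

Whether pleiotropy is correlated or directional depends on how the instruments were chosen. Under an exponential tail, selection and all-positive coding produce the Egger model from a causal diagram in which InSIDE fails. A significant intercept can then be a sound warning against IVW while the Egger interval remains valid.

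There are four main limitations. First, the ordering of the tails is an identifying assumption and cannot be checked from the data. If a single confounder, independent of $\alpha^*$, has the exponential tail and $D$ has the lighter one, Theorem 2 applies with their roles exchanged, and MR-Egger converges to $\beta+\delta_Y/\delta_X$. This symmetry is also discussed by Nath and Yuan (2026).

Second, optimality refers to $\mathcal P$. Stronger structural assumptions can give root-$p$ rates, as in Mo and Zhao (2026).

Third, we assume independent SNPs whose effects are identically distributed on the standardized scale. With unequal standard errors, the contribution of winner's curse to the intercept varies across SNPs, and Theorem 2 does not apply as stated.

Finally, we report no simulations or data analyses. How often real exposures have flat mean excess plots remains an empirical question.

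# Supplementary material

Throughout, $C$ and $\lambda_0$ denote positive constants that depend only on $(\theta,\zeta,K,\Sigma,\eta)$ and may change between occurrences. A bar denotes an average over the selected SNPs. We write $\xi=\varepsilon_X+Z\sim N(0,v)$, where $v=1+\eta^2$, so that $\gamma-\lambda=T-\xi$.

## Web Appendix A: Proof of Theorem 1

**Step 1: the limit is an exponential tilt.** The law of $(b,\alpha)$ under $P_\lambda$ has density $w_\lambda(b)$ with respect to its law under $P$, where

$$
w_\lambda(u)=P(D+\xi>\lambda-u)/P(W>\lambda).
$$

Each $w_\lambda$ is nondecreasing and $Ew_\lambda(b)=1$. Hence $w_\lambda(u)\le1/P(b\ge u)<\infty$. By Helly's selection theorem, every sequence of thresholds tending to infinity has a subsequence along which $w_\lambda$ converges pointwise to a nondecreasing function $w$.

Bounded convergence against compactly supported continuous functions shows that $w$ is a density of the assumed weak limit with respect to the law of $b$. In particular, $Ew(b)=1$. Any other subsequential limit agrees with $w$ almost surely, hence on a dense set, and hence at every continuity point of $w$. Thus $w_\lambda(u)\to w(u)$ at all continuity points as $\lambda\to\infty$.

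Put $\pi_\lambda(t)=P(W>\lambda+t)/P(W>\lambda)$. Then

$$
w_\lambda(u-t)=\pi_\lambda(t)\,w_{\lambda+t}(u). \tag{A.1}
$$

Given $t$, choose $u$ so that $w$ is positive and continuous at both $u$ and $u-t$. Equation (A.1) shows that $\pi_\lambda(t)$ has a limit $\pi(t)\in(0,\infty)$. This limit is nonincreasing and satisfies $\pi(t+t')=\pi(t)\pi(t')$. Therefore $\pi(t)=e^{-\theta t}$ for some $\theta\ge0$.

By (A.1) again, $e^{-\theta u}w(u)$ is constant on the continuity points, and so everywhere by monotonicity. It follows that $w(u)=e^{\theta u}/Ee^{\theta b}$. Scheffé's lemma gives convergence in total variation. When $\theta=0$, the limit is the original symmetric law.

**Step 2: independence.** Let $\theta>0$, and let $g=g(b,\alpha)$ be bounded and nonnegative. Shifting the normal variable $\xi$ gives, for $t\ge0$ and real $z$,

$$
\begin{aligned}
E_\lambda\{g\,e^{z\xi}1(T>t)\}
&=e^{vz^2/2}\,\pi_\lambda(t-vz)\,E_{\lambda+t-vz}(g)\\
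&\to E^*(g)\,e^{\theta vz+vz^2/2}\,e^{-\theta t}.
\end{aligned}
$$

By the continuity theorem for moment generating functions, $(b,\alpha)$, $\xi$ and $T$ converge jointly to independent limits. The last two are $N(\theta v,v)$ and exponential with rate $\theta$. Since $\gamma-\lambda=T-\xi$, part 2 follows.

**Step 3: the converse.** Write $S(t)=P(D>t)$. For all large $t$, we have $S(t-1)\le e^{\theta'}S(t)$. Iterating shows that $S(\lambda-u)/S(\lambda)$ is bounded by a constant multiple of $e^{\theta'|u|}$, uniformly in $u$ and in large $\lambda$. For bounded $g$, dominated convergence gives

$$
E\{g\,1(W>\lambda)\}/S(\lambda)=E\{g\,S(\lambda-B)\}/S(\lambda)\to E(ge^{\theta B}),
$$

uniformly over $|g|\le1$. This yields the conclusions of Step 1, and Step 2 applies unchanged. ∎

## Web Appendix B: Proof of Theorem 2

**Lemma 1 (Factorization of moments).** *Suppose that Assumptions 1–3 hold. Let $g$ be a function of $(b,\alpha,\varepsilon_X,\varepsilon_Y,Z)$ with $|g|\le1+\alpha^4+\varepsilon_X^4+\varepsilon_Y^4+Z^4$. For $\lambda\ge\lambda_0$ and $i=0,\ldots,4$,*

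$$
\left|\frac{P(W>\lambda)}{AMe^{-\theta\lambda}}-1\right|\le Ce^{-\zeta\lambda},\qquad
\left|E_\lambda(T^ig)-i!\,\theta^{-i}E^*g\right|\le Ce^{-\zeta\lambda}.
$$

*Proof.* The tail bound in Assumption 3 also holds for $t<0$, because both $P(D>t)$ and $Ae^{-\theta t}$ then lie in $[0,Ke^{-\theta t}]$. Apply it at $t-B$ and use the independence of $D$:

$$
\left|E\{g\,1(W>t)\}-AMe^{-\theta t}E^*g\right|
\le Ke^{-(\theta+\zeta)t}E\{|g|e^{(\theta+\zeta)B}\}
\le Ce^{-(\theta+\zeta)t}. \tag{B.1}
$$

Here $1\le M\le C$ and $E^*|g|\le C$. Taking $g=1$ proves the first claim. For the second, use (B.1) at $t=\lambda$ when $i=0$, and integrate it against $i(t-\lambda)^{i-1}dt$ over $t>\lambda$ when $i\ge1$. Then divide by $P(W>\lambda)$. ∎

Under $P^*$, the blocks $(b,\alpha)$, $(\varepsilon_X,\varepsilon_Y)$ and $Z$ remain independent. The normal blocks keep their covariances, and $(\varepsilon_X,\varepsilon_Y)$ has mean $(\theta,\theta\omega)$. This gives the formula for $\mu^*$ and the bound $\tau_*^2:=\operatorname{Var}^*(R)\ge\det\Sigma>0$. With $\gamma=\lambda+T-\xi$, Lemma 1 also gives the claims about (1) in Section 4.1.

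**Lemma 2 (Deviation of the slope).** *Suppose that Assumptions 1–3 hold and $\eta=0$. Let $\hat\beta_{\rm E}$ be computed from $N\ge3$ independent draws from $P_\lambda$, where $\lambda\ge\lambda_0$. For $z\ge1$,*

$$
P\{|\hat\beta_{\rm E}-\beta|>C(zN^{-1/2}+e^{-\zeta\lambda})\}\le e^{-z^2/2}+CN^{-1/2}.
$$

*Proof.* Let $T_0=T-E_\lambda T$ and $R_0=R-E_\lambda R$. Then

$$
\hat\beta_{\rm E}-\beta=\frac{\overline{T_0R_0}-\bar T_0\bar R_0}{\overline{T_0^2}-\bar T_0^2}. \tag{B.2}
$$

Apply Lemma 1 to constant multiples of $1,R,\ldots,R^4$. The fourth moments of $T_0$, $R_0$ and $T_0R_0$ are bounded. Up to errors of at most $Ce^{-\zeta\lambda}$,

$$
E_\lambda T_0R_0=0,\quad E_\lambda T_0^2=\theta^{-2},\quad E_\lambda R_0^2=\tau_*^2,\quad
\operatorname{Var}_\lambda(T_0R_0)=\theta^{-2}\tau_*^2. \tag{B.3}
$$

By Chebyshev's inequality, the denominator of (B.2) exceeds $\theta^{-2}/2$ except with probability $C/N$. Since $E|\bar T_0\bar R_0|\le C/N$, we have $|\bar T_0\bar R_0|\le N^{-1/2}$ except with probability $CN^{-1/2}$. The Berry–Esseen theorem, applied to $\overline{T_0R_0}$, completes the proof. ∎

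*Proof of Theorem 2.* The count $p_\lambda$ is binomial, and $p_\lambda/(2AMn_\lambda)\xrightarrow{p}1$ by Lemma 1. We condition on $p_\lambda=N$.

**Part 1.** Lemma 2 gives the rate of the slope. The rate of the intercept follows from

$$
\hat\mu_{\rm E}=\bar R-(\hat\beta_{\rm E}-\beta)(\lambda+\bar T).
$$

If $\sqrt Ne^{-\zeta\lambda}\to0$, then (B.2), (B.3) and Lyapunov's theorem give $\sqrt N(\hat\beta_{\rm E}-\beta)\xrightarrow{d}N(0,\theta^2\tau_*^2)$. Let $V_T$ and $V_R$ be the sample variances of $T$ and $R$. Then

$$
(N-2)\,\widehat{\rm se}^{\,2}=V_R/V_T-(\hat\beta_{\rm E}-\beta)^2\xrightarrow{p}\theta^2\tau_*^2,
$$

and Slutsky's theorem applies.

**Part 2.** We have

$$
\lambda(\hat\beta_{\rm IVW}-\beta)=\frac{\bar R+\overline{TR}/\lambda}{\overline{(1+T/\lambda)^2}}\xrightarrow{p}\mu^*,\qquad
I^2_{GX}=1-1/V_T\xrightarrow{p}1-\theta^2 .
$$

**Part 3.** RIVW does not depend on orientation, so we condition on $|W|>\lambda$. The variable $\varepsilon_X-Z/\eta^2$ is $N(0,1+\eta^{-2})$ and is independent of $(\gamma,W)$. Given $(\gamma,\hat\gamma)$ and selection, its mean is $u=\hat\gamma_{\rm RB}-\gamma$ and its variance is $1+\eta^{-2}-\hat\sigma^2_{\rm RB}$. Therefore, given $\gamma$ and selection, $u$ has mean zero, and $u^2$ and $|\hat\sigma^2_{\rm RB}|$ have means at most $2(1+\eta^{-2})$. Now write

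$$
\hat\gamma_{\rm RB}\hat\Gamma-\beta(\hat\gamma^2_{\rm RB}-\hat\sigma^2_{\rm RB})
=\gamma\alpha+\gamma(\varepsilon_Y-\beta u)+\{u(\alpha+\varepsilon_Y-\beta u)+\beta\hat\sigma^2_{\rm RB}\}.
$$

The last term has bounded absolute mean. Because $\omega=0$, the middle term has mean zero and variance $O(\lambda^2)$. After orientation, the first term equals $\lambda\alpha+(T-\xi)\alpha$. By Lemma 1, the average of the right side divided by $\lambda$ tends to $\mu_\alpha^*$ in probability. The same bounds show that the average of $\hat\gamma^2_{\rm RB}-\hat\sigma^2_{\rm RB}$ divided by $\lambda^2$ tends to one. ∎

## Web Appendix C: Proof of Theorem 3

**Part 1.** At the stated threshold, $n_\lambda^{-1/2}=e^{-\zeta\lambda}=r_p$. Lemmas 1 and 2 and the concentration of $p_\lambda$ are all uniform over $\mathcal P$.

**Part 2.** Fix $k\in\mathcal K$ with $k\le r_p^{-2}$, and let $\Lambda$ be the $(k+1)$th largest $|\hat\gamma|$. Given $\Lambda$, the top $k$ oriented SNPs, in random order, are independent draws from $P_\Lambda$.

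The survival function of $|\hat\gamma|$, evaluated at $\Lambda$, exceeds $2k/p$ with probability $P\{\mathrm{Bin}(p,2k/p)\le k\}\le2/k$. Outside that event and for large $p$, Lemma 1 gives $\Lambda\ge\lambda_0$ and

$$
e^{-\zeta\Lambda}\le C(k/p)^{\zeta/\theta}\le Ck^{-1/2}.
$$

Put $a_p=\log\log p$. Lemma 2 then yields

$$
P\{|\hat\beta_{(k)}-\beta|>a_p/(2\sqrt k)\}\le e^{-a_p^2/C}+Ck^{-1/2}.
$$

The sum of these bounds over all such $k$ tends to zero. Let $k_*$ be the largest such $k$, so that $k_*\ge r_p^{-2}/2$. With probability tending to one uniformly over $\mathcal P$, we thus have $\hat k\ge k_*$ and $|\hat\beta_{(\hat k)}-\beta|\le3a_p/(2\sqrt{k_*})$.

**Part 3.** We construct two laws in $\mathcal P$ that have different causal effects but are hard to distinguish. Take $p$ large throughout.

**Step 1: the exposure effects.** Put

$$
L=\frac{\log p}{\theta+2\zeta},\qquad h=2c_1e^{-\zeta L}=2c_1r_p,\qquad \epsilon=\frac{2(2\theta+3)}{\theta^2}\,h .
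$$

Under both laws, $D$ has density $\ell(u)=\theta e^{-\theta|u|}/2$, and $b$ has law $(1-\epsilon)\delta_0+\epsilon q$. Here $\delta_0$ is the point mass at zero, and $q$ is $\ell$ conditioned on $[-L-1,L+1]$. On that interval, $\ell\le q\le2\ell$.

The density of $\gamma$ is $f_0=(1-\epsilon)\ell+\epsilon\,\ell*q$. From $\ell(u-t)\le\ell(u)e^{\theta|t|}$ we obtain $\ell*q\le2\theta(L+1)\ell$. Also $\epsilon L\to0$ and $\ell-\theta^{-2}\ell''=\delta_0$. Hence

$$
f_0\le2\ell,\qquad |f_0'|\le\theta f_0\ \text{ a.e.},\qquad f_0-\theta^{-2}f_0''=(1-\epsilon)\delta_0+\epsilon q, \tag{C.1}
$$

where the last identity holds in the sense of distributions.

**Step 2: the pleiotropic effects.** Let $g_0$ be the standard logistic density. It satisfies $|g_0'|\le g_0$, $|g_0''|\le g_0$ and $|(\log g_0)''|\le1/2$. Under $P^{(0)}$, set $\beta=0$ and let $\alpha\sim g_0$ be independent of $b$.

Under $P^{(1)}$, set $\beta=h$. Choose an odd $C^2$ function $\psi$ with $\psi(u)=u$ on $[0,L]$, $\psi'=0$ on $[L+1,\infty)$, $0\le\psi'\le1$ and $|\psi''|\le2$. Put

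$$
G(u,a)=g_0\{a+h\psi(u)\}.
$$

We want $(\gamma,\alpha)$ to have density $f_0(u)G(u,a)$, with $D$ independent of $(b,\alpha)$. To this end, define the finite signed measure $Q=(1-\theta^{-2}\partial_u^2)(f_0G)$. By (C.1),

$$
Q=(1-\epsilon)\delta_0(du)\,g_0(a)\,da+\left[\epsilon qG-\theta^{-2}(2f_0'\,\partial_uG+f_0\,\partial_u^2G)\right]du\,da .
$$

We have $|\partial_uG|\le hG$ and $|\partial_u^2G|\le3hG$, and both derivatives vanish for $|u|>L+1$. Thus

$$
\theta^{-2}|2f_0'\,\partial_uG+f_0\,\partial_u^2G|\le\theta^{-2}(2\theta+3)h\cdot2qG=\epsilon qG .
$$

The bracket therefore lies between $0$ and $2\epsilon qG$, so $Q$ is nonnegative. The derivative terms integrate to zero in $a$, so $Q$ is a probability law with first marginal $(1-\epsilon)\delta_0+\epsilon q$. It is invariant under $(u,a)\mapsto(-u,-a)$.

Let $(b,\alpha)\sim Q$ under $P^{(1)}$, independently of $D$. The Fourier transform of $\ell$ is $(1+t^2/\theta^2)^{-1}$, so convolution with $\ell$ inverts $1-\theta^{-2}\partial_u^2$. Hence $(\gamma,\alpha)$ has density $f_0G$, as required.

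**Step 3: membership in $\mathcal P$.** Let $K_0=2\int\{1+(|a|+1)^4\}g_0(a)\,da$. Since $h|\psi|\le h(L+1)\le1$, both laws satisfy

$$
E\{(1+\alpha^4)e^{(\theta+\zeta)|b|}\}
\le\frac{K_0}2\left\{1+2\epsilon\int q(u)e^{(\theta+\zeta)|u|}du\right\}
\le\frac{K_0}2\left\{1+\frac{4\theta\epsilon}{\zeta}e^{\zeta(L+1)}\right\}.
$$

The quantity $\epsilon e^{\zeta L}$ is a fixed multiple of $c_1$, so the right side is at most $K_0$ when $c_1$ is small. The tail condition holds exactly, with $A=1/2$. Both laws thus belong to $\mathcal P$.

**Step 4: the information bound.** The densities of $(\gamma,\Gamma)$ under the two laws are

$$
f_0(u)g_0(y)\qquad\text{and}\qquad f_0(u)\,g_0[y-h\{u-\psi(u)\}].
$$

By Taylor's theorem, shifting $g_0$ by $t$ gives Kullback–Leibler divergence at most $t^2/4$. Moreover, $|u-\psi(u)|\le(|u|-L)_+$. The divergence for all $p$ SNPs is therefore at most

$$
\frac{ph^2}4\int2\ell(u)(|u|-L)_+^2\,du=\frac{ph^2e^{-\theta L}}{\theta^2}=\frac{4c_1^2}{\theta^2}.
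$$

Adding the sampling errors cannot increase it. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/3$. The events $|\tilde\beta|<h/2$ and $|\tilde\beta-h|<h/2$ are disjoint, so the two error probabilities sum to at least $2/3$. ∎

## Web Appendix D: Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Write $x=\hat\gamma$ and $\varsigma^2=\operatorname{Var}(B)$. The pair $(B,R)$ is normal with covariance $c$ and is independent of $D$. Differentiating $f(x)=\varsigma^{-1}E\phi\{(x-D)/\varsigma\}$ gives $E(B\mid x)=\varsigma^2s(x)$. Hence

$$
E(R\mid x)=c\,s(x). \tag{D.1}
$$

**Part 1.** Equation (D.1) gives $E_\lambda R=cH(\lambda)$ and, after integration by parts, $E_\lambda(TR)=c$. The boundary term vanishes because $f$ and $xf'$ are integrable. Since $m'=Hm-1$, we obtain

$$
\operatorname{Cov}_\lambda(x,R)=-cm'(\lambda),\qquad E_\lambda(xR)=c\{1+\lambda H(\lambda)\}.
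$$

Divide by $\operatorname{Var}_\lambda(x)$ and $E_\lambda x^2$, respectively.

**Part 2.** If $D$ is normal, then $s(x)$ is proportional to $x$, so $\mu_{\rm E}=0$. Otherwise $x$ is centered normal given a nonconstant variance $V\ge1$, and $s(x)/x=E(V^{-1}\mid x)$. The derivative of this ratio is $-x\operatorname{Var}(V^{-1}\mid x)$, which is negative for $x>0$.

Let $c_0=(\beta_{\rm IVW}-\beta)/c$, which is positive by part 1, and put $r(x)=s(x)-c_0x$. Then $E_\lambda\{xr(x)\}=0$. Thus $r$ changes sign exactly once, from positive to negative, at some $x_0>\lambda$. It follows that

$$
E_\lambda r(x)=E_\lambda\{r(x)(1-x/x_0)\}>0 .
$$

The normal equations give $\mu_{\rm E}=c\,E_\lambda r(x)\,E_\lambda x^2/\operatorname{Var}_\lambda(x)$, which has the sign of $c$.

**Part 3.** For large $\lambda$ and $t\ge\lambda$, the hypothesis implies

$$
(t/\lambda)^{d/2-1}\le s(t)/s(\lambda)\le(t/\lambda)^d .
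$$

In particular, $\lambda s(\lambda)\to\infty$. Put $U=s(\lambda)T$, so that $1\le x/\lambda\le1+U$ for large $\lambda$. Under $P_\lambda$, the density of $U$ at $u>0$ is proportional to

$$
\exp\left[-\int_0^u\frac{s\{\lambda+t/s(\lambda)\}}{s(\lambda)}\,dt\right].
$$

The integrand tends to one locally uniformly and is at least $(1+t)^{\min(d/2-1,0)}$. The displayed function therefore tends to $e^{-u}$ and is dominated by a function with finite moments of all orders.

At each fixed value of $U$, we have $s(x)/s(\lambda)\to1$. By the mean value theorem, also $\lambda\{s(x)-s(\lambda)\}\to(d-1)U$. Both quantities are bounded in absolute value by $(d+1)(1+U)^{d+1}$. Dominated convergence gives

$$
\frac{\operatorname{Cov}_\lambda\{s(x),x\}}{\operatorname{Var}_\lambda(x)}=\frac{s(\lambda)}\lambda\{d-1+o(1)\},\qquad
\frac{E_\lambda\{xs(x)\}}{E_\lambda x^2}=\frac{s(\lambda)}\lambda\{1+o(1)\}.
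$$

By (D.1), these are the Egger and IVW biases divided by $c$. ∎

*Proof of Proposition 1.* For each SNP, record either that it is not selected or its oriented values $(T,B,R)$. Compare this record with an ideal one. In the ideal record, selection has probability $2AMe^{-\theta\lambda}$, which is at most one because $2A\le1$ and $M=e^{\theta^2\varsigma^2/2}$. Given selection, $T$ is exponential with rate $\theta$ and independent of $(B,R)\sim P^*$.

Under the ideal law, $R$ is nondegenerate normal and independent of the regressor. The Student interval then has exact coverage given any $p_\lambda\ge3$.

When $B\le\lambda$ and $t\ge0$,

$$
P(W>\lambda+t\mid B,R)=Ae^{-\theta\lambda}e^{-\theta t}e^{\theta B}.
$$

The actual and ideal laws therefore coincide on selected records with $B\le\lambda$. Each assigns mass at most $2J$ to selected records with $B>\lambda$, where

$$
J=E\{e^{\theta(B-\lambda)}1(B>\lambda)\}
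\le\frac{\phi(\lambda/\varsigma)}\varsigma\int_0^\infty e^{-(\lambda/\varsigma^2-\theta)u}\,du
=\frac{\varsigma\,\phi(\lambda/\varsigma)}{\lambda-\theta\varsigma^2}.
$$

The only remaining record is "not selected", so the total variation distance is at most $2J$ per SNP. It is at most $2pJ$ for the whole sample, which proves the bound. ∎
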